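\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{An Optimal Reduction from Light-Tailed to Bounded Noise\\ for High-Probability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attia and Koren showed that an $n$-round algorithm whose noise has tails $\exp(-(t/\sigma)^\gamma)$ can be analyzed, up to failure probability $\delta$, as if the noise were unbiased and bounded by about $4\sigma\log^{1/\gamma}(n/\delta)$. We strengthen this reduction by letting the bound vary between rounds, along a random schedule drawn before the algorithm starts. The bound in a typical round drops to order $\sigma\log^{1/\gamma}(2\min\{\kappa,n/\delta\})$, where $\kappa\in[1,\infty]$ is the largest ratio between the $L_2$ and $L_1$ norms of a one-dimensional marginal of the noise. For finite $\kappa$ the reduction can be made exact and independent of the horizon. For $\kappa=\infty$ it gives the earlier theorem with $4$ replaced by $1$. The distribution of the bounds is optimal up to a constant inside the logarithm. We also give two ways of preprocessing arbitrary light-tailed noise, each with a matching lower bound, and apply the results to martingales, stochastic gradient descent and bandits.
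\end{abstract}

\section{Introduction}

Randomized learning algorithms are easiest to analyze when their noise is bounded, since one can then control each step deterministically and use elementary martingale inequalities. Most noise models of interest are unbounded, however. \citet{AK} connected the two settings by a black-box theorem. If the noise satisfies $\Pr(\norm X\ge t)\le c\exp(-(t/\sigma)^\gamma)$, then with probability $1-\delta$ any $n$-round algorithm behaves as it would under zero-mean noise bounded by
\begin{equation}\label{eq:AK}
4\sigma\Big(\max\Big\{\log\frac{2cn}{\delta},\frac2\gamma\Big\}\Big)^{1/\gamma}.
\end{equation}
The logarithm in \eqref{eq:AK} passes into the resulting guarantees, where it typically multiplies the leading term. Attia and Koren also observed that a bound common to all rounds must have this order, because the largest of $n$ samples does.

That observation concerns only the worst round, whereas many analyses depend on the per-round bounds $b_1,\dots,b_n$ through a sum such as $\sum_i b_i^2$. We therefore ask for a reduction in which most of the $b_i$ are of order $\sigma$. The bounds must be fixed in advance, and the noise must remain unbiased given all of them, so that an analysis can treat them as deterministic.

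In this paper we determine when such a reduction exists and how small its bounds can be. The answer depends on a dimension-free parameter $\kappa$, which is an absolute constant for Gaussian and log-concave noise, among others. We show that the noise is \emph{exactly} a mixture, with weights $2^{-j}$, of zero-mean laws bounded by $\sigma\log^{1/\gamma}(4^{j+3}c\kappa^2)$. Neither $n$ nor $\delta$ appears here. If failure probability $\delta$ is allowed, all these bounds can also be capped at a quarter of \eqref{eq:AK}, for every $\kappa\le\infty$. A lower bound matches both terms, including their leading constant.

When nothing is known about $\kappa$, one can preprocess the samples. In dimension $d$, adding a small independent perturbation gives the exact reduction with $\kappa=O(d)$. For scalar feedback this removes the logarithm for every light-tailed law. In any dimension, if the means are bounded, a resampling procedure gives one bound of constant order for all rounds, at a cost of $O(\log^{1/\gamma}(n/\delta))$ samples per query.

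\subsection{Related work}

\paragraph{Reductions to bounded noise.}
The closest work is \citet{AK}, whose framework, round-by-round coupling argument and choice of examples we follow. We know of no later strengthening of their theorem; it is used with its logarithmic loss by \citet[Lemma B.6]{ZGYU}. \citet[Appendix C.3]{BCCP} center a truncated scalar variable by shrinking one of its sides, and \citet{EH} make clipping unbiased on average by carrying the clipped part to later rounds. Neither construction aims at a coupling valid for all algorithms. For particular problems, direct arguments avoid the loss; see \citet{Shamir} for martingales and \citet{EP} for mirror descent. Our examples illustrate the reduction and are not meant to improve on such direct analyses.

\paragraph{Decomposing and simulating distributions.}
A symmetric vector remains centered given its norm, which is the basis of classical symmetrization. A centered scalar law is a mixture of centered two-point laws, a fact used in Skorokhod embedding and studied in depth by \citet{Pinelis}. We need asymmetric vectors, quantitative control of the radii, and weights that do not depend on the law. Our proofs use the zonoid of a distribution \citep[see][]{KM}, the operation of collapsing mass to its barycenter \citep{EltonHill}, and the linear Bernoulli factory of \citet{Huber}. Our hard instances have rare large values, as do known lower bounds for clipping \citep{KHS}.

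\section{Main result}

A \emph{sampling oracle} $\cO$ answers a query $x\in\cX$ with a fresh sample of a random vector $\cO(x)$, whose mean we denote by $\mu(x)$. An algorithm makes $n$ adaptive queries and may use private coins. Its \emph{transcript} consists of its queries, the responses and its output. Responses lie in a separable Banach space $V$ with dual $V^*$, for example $\R^d$ with any norm. The space $\cX$ is standard Borel, and oracles, algorithms and parameters are Borel measurable. Asymptotic notation hides dependence on $\gamma$ and $c$ only.

\begin{definition}
Let $Z$ be a random vector and $X=Z-\E Z$. We call $Z$
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{$B$-bounded} if $\norm X\le B$ almost surely;
\item \emph{$(\gamma,\sigma,c)$-tailed}, for $\gamma,\sigma>0$ and $c\ge1$, if $\Pr(\norm X\ge t)\le c\,e^{-(t/\sigma)^\gamma}$ for all $t\ge0$;
\item \emph{$\kappa$-balanced}, for $1\le\kappa<\infty$, if $(\E[v(X)^2])^{1/2}\le\kappa\,\E|v(X)|$ for all $v\in V^*$.
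\end{enumerate}
By convention, every random vector is $\infty$-balanced. An oracle has one of these properties if every $\cO(x)$ has it, with parameters that may depend on $x$.
\end{definition}

The first two notions are those of \citet{AK}, and the third is the usual $L_2$--$L_1$ equivalence of marginals. H\"older's inequality gives $(\E Y^2)^3\le(\E|Y|)^2\,\E Y^4$, so one can take $\kappa^2=K$ when all marginals have kurtosis at most $K$. This covers Gaussian and log-concave vectors, and linear images of vectors with independent coordinates of bounded kurtosis, whatever the dimension and covariance. Moreover, every square-integrable law on $\R^d$ has a finite $\kappa$, since the two sides of (iii) are seminorms with the same kernel.

Throughout, the \emph{levels} $J_1,J_2,\dots$ are independent, with $\Pr(J_i=j)=2^{-j}$ for $j\ge1$. In the \emph{leveled run} of an algorithm with oracles $\cO_1,\cO_2,\dots$, all levels are drawn first, independently of the algorithm's coins, and round $i$ is then answered by $\cO_{J_i}$. The algorithm is not told the levels.

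\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $\cO$ be a $(\gamma,\sigma,c)$-tailed, $\kappa$-balanced oracle, where $\kappa(x)\in[1,\infty]$. For every $n\ge1$ and $\delta\in(0,1)$ there are oracles $\cO_1,\cO_2,\dots$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each $\cO_j(x)$ has mean $\mu(x)$ and is $B_j(x)$-bounded, where, with all parameters evaluated at $x$,
\begin{equation}\label{eq:main}
B_j=\sigma\Big(\min\Big\{\log\big(4^{j+3}c\kappa^2\big),\ \max\Big\{\log\frac{2cn}{\delta},\frac2\gamma\Big\}\Big\}\Big)^{1/\gamma}.
\end{equation}
\item For every $n$-round algorithm, the run with $\cO$ and the leveled run can be coupled so that their transcripts agree with probability at least $1-\delta$.
\item For all $x$ and all continuous convex $\Phi:V\to[0,\infty)$, we have $\sum_j2^{-j}\,\E\Phi(\cO_j(x))\le\E\Phi(\cO(x))$.
\end{enumerate}
If $\kappa$ is finite everywhere, there is also an \emph{exact} family of oracles. It satisfies (i) with
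\begin{equation}\label{eq:exact}
B_j=\sigma\log^{1/\gamma}\big(4^{j+3}c\kappa^2\big),
\end{equation}
and the two transcripts have the same law for every algorithm and every horizon, finite or infinite.
\end{theorem}

To use the theorem, condition on the levels. What remains is a run with unbiased, bounded noise, in which round $i$ has the bound $B_{J_i}$. Apply the bounded-noise analysis to this run, and then average over the independent geometric variables $J_i$.

For $\kappa=\infty$ the oracles that we construct all coincide. Theorem~\ref{thm:main} is then the theorem of \citet{AK}, under the same hypotheses, with \eqref{eq:AK} divided by four and with the extra conclusion (iii). That conclusion says that the bounded oracle inherits every bound on variances, higher absolute moments or moment generating functions. Hence even in this case, an analysis based on Freedman's inequality pays no logarithm in its variance term.

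The theorem is optimal in the following sense. The bound $B_j$ is exceeded in at most a $2^{-j}$ fraction of the rounds, on average. Theorem~\ref{thm:lower} shows that any reduction to bounded martingale noise must, in the worst case, use a bound of at least
\[
\sigma\log^{1/\gamma}\frac{c}{11\,(4^{-j}\kappa^{-2}+\delta/n)}
\]
in a $2^{-j}$ fraction of the rounds. This holds for $c>1$, $j,\kappa\ge2$ and $\delta\le1/4$, once the denominator is small enough.

\subsection{Reductions with preprocessing}

From here on, except in the proof of Theorem~\ref{thm:main}, the parameters do not depend on the query. A \emph{preprocessor} is a randomized procedure that answers a query $x$ using samples of $\cO(x)$. It knows the parameters but not the oracle, and keeps no state between queries. The next two results make no balance assumption.

\begin{theorem}\label{thm:dither}
For every norm on $\R^d$ there is a symmetric random unit vector $\zeta$ with the following property. Let $\cO$ be $(\gamma,\sigma,c)$-tailed and let $\tau>0$. Then the oracle $\cO(x)+\tau\zeta$, with $\zeta$ drawn independently at each call, has an exact family with means $\mu(x)$ and bounds
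\[
B_j=\tau+\sigma\log^{1/\gamma}\big(4^{j+3}c\kappa_d^2\big),\qquad
\kappa_d^2=d^2\big(1+c\,\Gamma(1+2/\gamma)\,\sigma^2/\tau^2\big).
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:dither} remove the logarithm only from analyses that tolerate unequal bounds. The following result applies to analyses that require a single bound on the norm of all responses.

\begin{theorem}\label{thm:resample}
Let $\cO$ be $(\gamma,\sigma,c)$-tailed, and let $L\ge\sigma$ satisfy $\E\norm{\cO(x)}\le L/2$ for all $x$. For $n\ge1$ and $\delta\in(0,1)$, there is a preprocessor, depending only on $\gamma,\sigma,c,L,n,\delta$, whose expected number of samples per query is at most
\[
N=O\Big(1+\frac\sigma L\log^{1/\gamma}\frac{2n}\delta\Big),
\]
and for which the following holds. There is an oracle $\widehat\cO$ with $\E\widehat\cO(x)=\mu(x)$ and $\norm{\widehat\cO(x)}\le L$, such that the runs of any $n$-round algorithm with the preprocessor and with $\widehat\cO$ can be coupled to agree with probability at least $1-\delta$.
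\end{theorem}

For example, suppose that the means have norm $O(\sigma)$, and that an algorithm needs $L^2/\varepsilon^2$ responses of norm at most $L$. The bound \eqref{eq:AK} inflates the sample complexity $\sigma^2/\varepsilon^2$ by $\log^{2/\gamma}(n/\delta)$. Theorem~\ref{thm:resample} inflates it, in expectation, by only $\log^{1/\gamma}(n/\delta)$. Theorem~\ref{thm:lowerpre} shows that this value of $N$ has optimal order in high dimension, and that the $\log^{1/\gamma}d$ in Theorem~\ref{thm:dither} is necessary.

\subsection{Discussion and proof ideas}

If the noise is symmetric, one can let the level record the quantile of its norm, and the noise stays centered given the level. Without symmetry this fails, and there may be no decomposition at all. Suppose that $X$ equals $M$ with a small probability $p$, and $-pM/(1-p)$ otherwise. Only one centered law is supported on these two points, so every component of a mixture must have radius $M$. In this example $\kappa$ is about $1/(2\sqrt p)$.

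Our proof shows that a large $\kappa$ is the only obstruction. We cut the distribution into a central ball and a sequence of shells. Each shell has a bias, which we cancel by attaching to the shell a small piece of the central ball. A separation argument shows that such a piece exists when the ball is spread out enough in every direction, and balance guarantees this. The pieces shrink geometrically, so they all fit in the ball together. The correction of \citet{AK} adds a new atom to the distribution, and can therefore be used only with probability $\delta/n$. Ours regroups mass that is already present, so it can be used at all scales at no cost in probability.

For the second term in \eqref{eq:main}, we merge the far tail with a proportional sample of the remaining mass, and replace the merged part by its mean. This is a conditional expectation, which gives (iii). Its cost is bounded by a linear function of the law, so it can be applied to each level separately.

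\section{Examples}

The first two examples use the following form of the reduction. We assume $\gamma\le2$ in both, as lighter tails are in particular sub-Gaussian. For a constant $C_\gamma$ depending only on $\gamma$, put
\begin{equation}\label{eq:rms}
\bar B(\kappa)=C_\gamma\,\sigma\Big(\log^{1/\gamma}(2c\kappa)+\frac{\log^{1/\gamma}(1/\delta)}{\sqrt n}\Big).
\end{equation}

\begin{corollary}\label{cor:rms}
Let $\cO$ be $(\gamma,\sigma,c)$-tailed and $\kappa$-balanced, with $\gamma\le2$ and $\kappa<\infty$. Fix an $n$-round algorithm and a set of failing transcripts. Suppose that failure has probability at most $\delta$ whenever each round $i$ is answered by a $b_i$-bounded oracle with mean $\mu$, for deterministic $b_i$ with $\frac1n\sum_ib_i^2\le\bar B(\kappa)^2$. Then failure has probability at most $2\delta$ under $\cO$. In $\R^d$, with no balance assumption, the same holds for $\cO+\sigma\zeta$ with $\bar B(d)$ in place of $\bar B(\kappa)$.
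\end{corollary}

The proof is in Appendix~\ref{app:levels}. Note that $\bar B(\kappa)=O(\sigma)$ when $\kappa=O(1)$ and $n\ge\log^{2/\gamma}(1/\delta)$.

\subsection{A first example: Azuma's inequality}

The Azuma--Hoeffding inequality states that martingale differences with $|Y_i|\le b_i$ satisfy $\sum_iY_i\le(2\log(1/\delta)\sum_ib_i^2)^{1/2}$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:azuma}
Let $Z_1,\dots,Z_n$ be real martingale differences, each $(\gamma,\sigma,c)$-tailed given its predecessors, with $\gamma\le2$. With probability at least $1-3\delta$,
\[
\sum_{i=1}^nZ_i\le(\bar B(1)+\sigma)\sqrt{2n\log\tfrac1\delta}
=O\Big(\sigma\sqrt{n\log\tfrac1\delta}+\sigma\log^{1/2+1/\gamma}\tfrac1\delta\Big).
\]
\end{theorem}

The leading term has the same order as for bounded increments. Using \eqref{eq:AK} would multiply it by $\log^{1/\gamma}(n/\delta)$.

\begin{proof}
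Let $\cO$ map a history to a sample of the next increment, returning $0$ on histories for which the hypotheses fail. Consider an algorithm that queries $\cO+\sigma\zeta$ at $(Z_1,\dots,Z_{i-1})$ and receives $Y_i$. It then uses its coins to draw $(Z_i,\zeta_i)$ from their conditional law given the history and given $Z_i+\sigma\zeta_i=Y_i$. The $Z_i$ so generated have the original joint law, and the $\zeta_i$ are independent random signs. Declare failure if $\sum_iY_i>\bar B(1)\sqrt{2n\log(1/\delta)}$. The Azuma--Hoeffding inequality verifies the hypothesis of Corollary~\ref{cor:rms}, so failure has probability at most $2\delta$. Finally, $-\sum_i\zeta_i\le\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$.
\end{proof}

\subsection{Stochastic gradient descent}

Let $\cX\subset\R^d$ be closed and convex, with Euclidean diameter $D$. Let $f$ be convex and differentiable, with $\norm{\nabla f}_2\le G$ on $\cX$ and minimizer $x^\star\in\cX$. Projected SGD sets $x_{i+1}=\Pi_\cX(x_i-\eta g_i)$, where $g_i$ is the response at $x_i$, and returns $\bar x=\frac1n\sum_{i\le n}x_i$.

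\begin{theorem}
Suppose that the gradient oracle is unbiased, $(\gamma,\sigma,c)$-tailed and $\kappa$-balanced, with $\gamma\le2$ and $\kappa<\infty$. Let $\bar B=\bar B(\kappa)$ and $\eta=D/\sqrt{2n(G^2+\bar B^2)}$. With probability at least $1-2\delta$,
\[
f(\bar x)-f(x^\star)\le D\sqrt{\frac{2(G^2+\bar B^2)}n}+D\bar B\sqrt{\frac{2\log(1/\delta)}n}.
\]
Without balance, the same holds with $\bar B=\bar B(d)$ if $\sigma\zeta$ is added to each gradient.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:rms} it suffices to treat noise bounded by $b_i$ in round $i$, with $\sum_ib_i^2\le n\bar B^2$. Since the projection is nonexpansive, telescoping gives
\[
\sum_i\langle g_i,x_i-x^\star\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_i\norm{g_i}_2^2\le\frac{D^2}{2\eta}+\eta n(G^2+\bar B^2)=D\sqrt{2n(G^2+\bar B^2)}.
\]
The martingale differences $\langle\nabla f(x_i)-g_i,x_i-x^\star\rangle$ are bounded by $Db_i$, so their sum is at most $D\bar B\sqrt{2n\log(1/\delta)}$ with probability at least $1-\delta$. Add the two bounds and use convexity.
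\end{proof}

\subsection{Multi-armed bandits}

Consider $K$ arms with $(\gamma,\sigma,c)$-tailed rewards, means in $[0,1]$ and gaps $\Delta_k$. For rewards in $[0,1]$ and $n\ge2$, the UCB1 algorithm has expected regret $O(H\log n)$, where $H=\sum_{k:\Delta_k>0}1/\Delta_k$ \citep[Theorem 1]{ACF}. For tailed rewards, the reduction of \citet{AK} gives $O((1+\sigma^2\log^{2/\gamma}n)H\log n)$. Theorem~\ref{thm:resample} halves the exponent of the extra logarithm, using only the statement of the bounded guarantee.

\begin{theorem}
With preprocessed and rescaled rewards, the expected regret of UCB1 over its first $n\ge2$ actual pulls is $O\big((1+\sigma)(1+\sigma\log^{1/\gamma}n)\,H\log n\big)$.
\end{theorem}

\begin{proof}
Each reward has expected absolute value at most $1+c\sigma\Gamma(1+1/\gamma)$. So Theorem~\ref{thm:resample} applies with $L=\Theta(1+\sigma)$ and $\delta=1/n$. Run UCB1 for $n$ rounds, passing it $(y+L)/(2L)$ when the preprocessor returns $y$. Under $\widehat\cO$ these rewards lie in $[0,1]$ and have gaps $\Delta_k/(2L)$, so the expected regret in the original units is $O(L^2H\log n)$. Failure of the coupling adds at most $\max_k\Delta_k\le H$. Discard one extra pull in each round, so that the $n$ rounds contain at least $n$ actual pulls. Given the past, a round pulls its arm at most $N+1$ times in expectation. The actual regret is therefore $O((N+1)L^2H\log n)$.
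\end{proof}

\section{Proof of main theorem}

Theorem~\ref{thm:main} follows from three lemmas. The first is the exact decomposition, the second caps the radius, and the third estimates the cost of the cap.

\begin{lemma}\label{lem:decomp}
Let $X$ be zero-mean and $\kappa$-balanced, with $\kappa<\infty$ and law $\nu$. Let $0\le r_1\le r_2\le\cdots$ satisfy $\Pr(\norm X>r_j)\le4^{-j-3}\kappa^{-2}$. Then $\nu=\sum_{j\ge1}2^{-j}\nu_j$, where $\nu_j$ is a zero-mean law on $\{y:\norm y\le r_j\}$. If $\nu$ and the $r_j$ are Borel functions of a query, the $\nu_j$ can be chosen so as well.
\end{lemma}

\begin{lemma}\label{lem:cap}
Let $X$ be zero-mean and let $r>0$. On an extension of the probability space there is a conditional expectation $\wt X$ of $X$ such that $\norm{\wt X}\le r$ and
\[
\Pr(\wt X\ne X)\le T_X(r):=\frac1r\,\E\big[\norm X\,\one\{\norm X>r\}\big].
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
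If $X$ is zero-mean and $(\gamma,\sigma,c)$-tailed and $\ell\ge2/\gamma$, then $T_X(\sigma\ell^{1/\gamma})\le2ce^{-\ell}$.
\end{lemma}

We derive the theorem before proving the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a query $x$ and let $X=\cO(x)-\mu(x)$. If $\kappa(x)<\infty$, apply Lemma~\ref{lem:decomp} with the radii \eqref{eq:exact}, and let $X_j\sim\nu_j$. If $\kappa(x)=\infty$, let every $X_j$ have the law of $X$. Put $\ell=\max\{\log(2cn/\delta),2/\gamma\}$ and $r=\sigma\ell^{1/\gamma}$. Apply Lemma~\ref{lem:cap} to each $X_j$, and define $\cO_j(x)=\mu(x)+\wt X_j$. The construction in that lemma is an explicit formula, so $\cO_j$ is Borel in $x$.

A conditional expectation preserves the mean and any almost sure bound on the norm. This gives (i), and Jensen's inequality gives (iii). Since $T_X(r)$ is linear in the law of $X$, Lemma~\ref{lem:tail} yields
\begin{equation}\label{eq:mismatch}
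\sum_j2^{-j}\Pr(\wt X_j\ne X_j)\le\sum_j2^{-j}\,T_{X_j}(r)=T_X(r)\le\delta/n.
\end{equation}

For (ii), draw the levels and give both runs the same private coins. As long as the runs agree, they make the same query $x$ in round $i$. Draw a fresh copy of the pair $(X_{J_i},\wt X_{J_i})$ belonging to $x$. Answer the first run with $\mu(x)+X_{J_i}$ and the second with $\mu(x)+\wt X_{J_i}$. After a disagreement, answer them independently, using $\cO$ and $\cO_{J_i}$ respectively.

The second run is the leveled run by construction. The level $J_i$ is independent of the coins and of everything in earlier rounds. Hence, given those, the first run receives a sample of $\cO(x)$, and by \eqref{eq:mismatch} a first disagreement occurs with probability at most $\delta/n$. Summing over the rounds proves (ii).

For the exact family, take $\cO_j(x)=\mu(x)+X_j$. The two runs then never disagree.
\end{proof}

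The shape of the tail was used only to choose $r_j$ and $r$. If instead $\E\norm X^q\le\sigma^q$ for some $q\ge2$, then $\Pr(\norm X>r)\le T_X(r)\le(\sigma/r)^q$. The same proof therefore gives the theorem for such heavy-tailed oracles, with $B_j=\sigma\min\{4^{j+3}\kappa^2,n/\delta\}^{1/q}$.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $S_1=\{y:\norm y\le r_1\}$ and $S_j=\{y:r_{j-1}<\norm y\le r_j\}$ for $j\ge2$. These sets partition $V$ up to a $\nu$-null set. For $v\in V^*$ write $a(v)=\E|v(X)|$. By the Cauchy--Schwarz inequality and balance,
\begin{equation}\label{eq:cs}
\E\big[|v(X)|\,\one\{\norm X>r_j\}\big]\le\kappa\,a(v)\sqrt{\Pr(\norm X>r_j)}\le2^{-j-3}a(v).
\end{equation}

\emph{The central ball.} Consider the zonoid
\[
\mathcal Z=\big\{\E[h(X)X]:\ h\text{ measurable},\ 0\le h\le\one_{S_1}\big\}.
\]
The admissible $h$ form a convex weak$^*$-compact subset of $L^\infty(\nu)$, and $h\mapsto\E[h(X)X]$ is linear and weak$^*$-to-weak continuous. So $\mathcal Z$ is convex and weakly compact. Since $\E v(X)=0$, we have $\E[v(X)_+]=a(v)/2$. Thus \eqref{eq:cs} gives
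\begin{equation}\label{eq:support}
\sup_{z\in\mathcal Z}v(z)=\E\big[v(X)_+\one_{S_1}(X)\big]\ge\Big(\frac12-\frac1{16}\Big)a(v)\ge\frac{a(v)}3.
\end{equation}

\emph{Centering the shells.} For $j\ge2$, let $w_j=\E[X\one_{S_j}(X)]$ and $\lambda_j=3\cdot2^{-j-2}$. By \eqref{eq:cs}, $|v(w_j)|\le2^{-j-2}a(v)$. Together with \eqref{eq:support}, this gives $v(-w_j/\lambda_j)\le\sup_{z\in\mathcal Z}v(z)$ for all $v$. By the Hahn--Banach theorem, $-w_j/\lambda_j\in\mathcal Z$. Choose $0\le h_j\le\one_{S_1}$ with $\lambda_j\E[h_j(X)X]=-w_j$, and set
\[
f_j=\one_{S_j}+\lambda_jh_j\quad(j\ge2),\qquad f_1=\one_{S_1}-\sum_{j\ge2}\lambda_jh_j.
\]
Since $\sum_{j\ge2}\lambda_j=3/8$, all the $f_j$ are nonnegative. They sum to $1$ almost everywhere, and $f_j$ vanishes outside the ball of radius $r_j$. For $j\ge2$ we have $\E[f_j(X)X]=0$ by the choice of $h_j$. The same holds for $j=1$, by $\E X=0$ and dominated convergence.

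\emph{Adjusting the weights.} The masses $m_j=\E f_j(X)$ satisfy $m_j\le4^{-j-2}+\lambda_j\le2^{-j}$ for $j\ge2$. Hence $m_1\ge1/2$. Define
\[
g_1=\frac{f_1}{2m_1},\qquad g_j=f_j+(2^{-j}-m_j)\frac{f_1}{m_1}\quad(j\ge2).
\]
Each $g_j$ is nonnegative, vanishes outside the ball of radius $r_j$, and satisfies $\E g_j(X)=2^{-j}$ and $\E[g_j(X)X]=0$. Also $\sum_jg_j=1$ almost everywhere, because $\frac12+\sum_{j\ge2}(2^{-j}-m_j)=m_1$. The laws $d\nu_j=2^jg_j\,d\nu$ are as required.

\emph{Measurability.} Let $\mathcal P(V)$ be the Polish space of laws on $V$. The pairs $(x,(\nu_j)_j)$ that satisfy the conclusion form a Borel subset of $\cX\times\mathcal P(V)^{\mathbb N}$, and we have shown that each section is nonempty. Each section is also compact: the conditions are closed under weak convergence, and $\nu_j\le2^j\nu$ gives tightness. A Borel set with nonempty compact sections in a Polish space has a Borel selector \citep[Theorem 18.18]{Kechris}.
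\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Write $t=T_X(r)$ and $q=\Pr(\norm X>r)\le t$. If $t=0$ take $\wt X=X$, and if $t\ge1$ take $\wt X=\E X=0$. Otherwise, let $U$ be uniform on $[0,1]$ and independent of $X$, and put
\[
\theta=\frac{t-q}{1-q},\qquad A=\{\norm X>r\}\cup\{U\le\theta\}.
\]
Then $\Pr(A)=t$, and
\[
\E[X\one_A]=\theta\,\E X+(1-\theta)\,\E\big[X\one\{\norm X>r\}\big]
\]
has norm at most $rt$. So $\norm{\E[X\mid A]}\le r$. Take $\wt X=X\one_{A^c}+\E[X\mid A]\one_A$, which is the conditional expectation of $X$ given $(\one_A,X\one_{A^c})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $r=\sigma\ell^{1/\gamma}$. For $y\ge1$ we have $y^\gamma\ge1+\gamma\log y$, and so $e^{-\ell y^\gamma}\le e^{-\ell}y^{-2}$. Therefore
\[
T_X(r)=\Pr(\norm X>r)+\int_1^\infty\Pr(\norm X>ry)\,dy\le ce^{-\ell}\Big(1+\int_1^\infty\frac{dy}{y^2}\Big)=2ce^{-\ell}.\qedhere
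\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dither}}

By Auerbach's lemma, there is a basis $e_1,\dots,e_d$ of unit vectors whose coordinate functionals have norm one. Consequently $\norm v_*\le\sum_k|v(e_k)|$ for every functional $v$. Let $\zeta$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Fix a query, and put $X=\cO(x)-\mu(x)$ and $X'=X+\tau\zeta$. Jensen's inequality, applied conditionally on $\zeta$, gives
\[
\E|v(X')|\ge\tau\,\E|v(\zeta)|\ge\tau\norm v_*/d.
\]
Integrating the tail bound gives $\E\norm X^2\le c\,\Gamma(1+2/\gamma)\sigma^2$. By independence,
\[
\E[v(X')^2]\le\norm v_*^2\big(c\,\Gamma(1+2/\gamma)\sigma^2+\tau^2\big).
\]
So $X'$ is $\kappa_d$-balanced. Also $\Pr(\norm{X'}>B_j)\le\Pr(\norm X>B_j-\tau)\le4^{-j-3}\kappa_d^{-2}$. Lemma~\ref{lem:decomp} now gives an exact family, as in the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:resample}}

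We use the following result of \citet[Theorem 1, with $\epsilon=1/2$]{Huber}. For every $C>1$ there is a procedure that takes independent flips of a coin with unknown heads probability $q\le1/(2C)$, outputs heads with probability exactly $Cq$, and uses at most $19C$ flips in expectation.

Let $A=\sup_{t\ge0}(1+t^{1/\gamma})e^{-t/2}$, and set
\[
\ell=\max\Big\{2\log\frac{40cAn}\delta,\frac2\gamma\Big\},\qquad r=\sigma\ell^{1/\gamma},\qquad C=1+\frac rL.
\]
To make one flip, the preprocessor draws a sample $g$ and declares heads with probability $\min\{1,\norm g/(CL)\}$. For any oracle with $\E\norm g\le L/2$, the heads probability $q$ is at most $1/(2C)$. The preprocessor runs Huber's procedure on this coin. If the result is tails, it returns $0$. Otherwise it makes fresh flips until one is heads, and returns $Lg/\norm g$ for the sample $g$ of that flip. The second stage is reached with probability $Cq$ and then takes $1/q$ flips on average. The expected number of samples is therefore at most $N=20C$, which has the stated order.

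Apply Lemma~\ref{lem:cap} with radius $r$ to the noise of $\cO$, obtaining an oracle $\wt\cO$ with mean $\mu$. Its samples $\wt g$ satisfy $\norm{\wt g}\le L/2+r\le CL$, and $\E\norm{\wt g}\le L/2$ by Jensen's inequality. Let $\widehat\cO$ be the preprocessor applied to $\wt\cO$. Its responses have norm at most $L$. If its heads probability $q$ is positive, then
\[
\E\widehat\cO(x)=Cq\cdot\frac1q\,\E\Big[\frac{\norm{\wt g}}{CL}\cdot\frac{L\wt g}{\norm{\wt g}}\,\one\{\wt g\ne0\}\Big]=\E\wt g=\mu(x).
\]
If $q=0$, then $\wt g=0$ almost surely and both means vanish.

Finally, run the algorithm with $\widehat\cO$, and draw along with each sample of $\wt\cO$ its coupled sample of $\cO$. By Lemma~\ref{lem:tail}, each pair differs with conditional probability at most $2ce^{-\ell}$. Since $L\ge\sigma$, the expected number of differing pairs is at most
\[
20Cn\cdot2ce^{-\ell}\le40cn(1+\ell^{1/\gamma})e^{-\ell}\le40cAn\,e^{-\ell/2}\le\delta.
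\]
If no pair differs, the run coincides with the one in which the preprocessor samples from $\cO$.\qed

\appendix

\section{Tightness of the reductions}

The lower bounds apply to a wider class of reductions than ours, in which the bounds may be chosen adaptively. Let $Y_1,\dots,Y_n$ be i.i.d., such as the responses to a repeated query. A \emph{$\delta$-model with center $\mu$} consists of a filtration $(\cF_i)_{i=0}^n$ on an extension of the probability space, adapted integrable vectors $\wt Y_i$, and $\cF_{i-1}$-measurable bounds $R_i$, such that
\[
\E[\wt Y_i\mid\cF_{i-1}]=\mu,\qquad\norm{\wt Y_i-\mu}\le R_i,
\]
and the event $\mathcal G=\{\wt Y_i=Y_i\text{ for all }i\}$ has probability at least $1-\delta$. Theorem~\ref{thm:main} provides such a model, with $R_i=B_{J_i}$ and all levels measurable in $\cF_0$.

\begin{lemma}\label{lem:test}
In a $\delta$-model, let $\phi$ be measurable with $|\phi|\le1$. Put $\bar\phi=\E\phi(Y_1)$ and $\psi_i=\E[\phi(\wt Y_i)\mid\cF_{i-1}]$. Then
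\[
\Big|\E\Big[\one_{\mathcal G}\sum_{i=1}^n(\psi_i-\bar\phi)\Big]\Big|\le2\sqrt{n\delta}.
\]
\end{lemma}

\begin{proof}
Both $W=\sum_i(\phi(Y_i)-\bar\phi)$ and $\wt W=\sum_i(\phi(\wt Y_i)-\psi_i)$ have mean zero and second moment at most $n$. Hence $|\E[W\one_{\mathcal G}]|=|\E[W\one_{\mathcal G^c}]|\le\sqrt{n\delta}$, and likewise for $\wt W$. On $\mathcal G$, the sum in the statement equals $W-\wt W$.
\end{proof}

Fix $\gamma,\sigma>0$ and $c>1$, and write $M(p)=\sigma\log^{1/\gamma}(c/p)$. Choose $p_0\in(0,1/16]$, depending only on $\gamma$ and $c$, such that
\[
\sqrt p\,M(p)\le\sigma\min\{1/2,\log^{1/\gamma}c\}\qquad\text{for all }0<p\le p_0.
\]
For such $p$, consider a zero-mean vector whose norm is always at most $M(p)$, and exceeds $\sqrt p\,M(p)$ with probability at most $p$. This vector is $(\gamma,\sigma,c)$-tailed, since the tail bound is at least $1$ up to $\sqrt p\,M(p)$ and at least $p$ up to $M(p)$. Both hard instances below are of this form.

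\begin{theorem}\label{thm:lower}
Let $2\le\kappa<\infty$, $\delta\in[0,1/4]$ and $u\in(0,1/4]$, and suppose that $p=11(u^2/\kappa^2+\delta/n)\le p_0$. There is a zero-mean, $(\gamma,\sigma,c)$-tailed, $\kappa$-balanced real variable $X$ such that every $\delta$-model with center $0$ for $n$ independent copies of $X$ satisfies
\[
\frac1n\sum_{i=1}^n\Pr\big(R_i\ge M(p)\big)\ge u.
\]
\end{theorem}

When $\log(2cn/\delta)\ge2/\gamma$, the bound \eqref{eq:main} equals $M(p_j)$ for $p_j=\max\{4^{-j-3}\kappa^{-2},\delta/(2n)\}$. With $u=2^{-j}$, the values $p$ and $p_j$ are within an absolute constant factor. Taking $u=1/4$ and $\kappa$ large shows that, without balance, a quarter of the rounds can require the bound $(1-o(1))\sigma\log^{1/\gamma}(n/\delta)$.

\begin{proof}
Put $M=M(p)$, $\theta=2u+4\sqrt{\delta/n}$ and $s=pM/\theta$. Since $\kappa\ge2$ and $p\le1/16$,
\[
p\le\theta^2\le8u^2+32\delta/n\le\tfrac8{11}\kappa^2p,\qquad\theta\le\tfrac12+4\sqrt{p/11}\le1-p.
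\]
In particular $s\le\sqrt p\,M<M$. Let
\[
\Pr(X=M)=p,\qquad\Pr(X=s)=\frac{1-p-\theta}2,\qquad\Pr(X=-s)=\frac{1-p+\theta}2.
\]
Then $\E X=pM-s\theta=0$, and $X$ is $(\gamma,\sigma,c)$-tailed. It is $\kappa$-balanced because $\E|X|\ge s$ and
\[
\E X^2\le s^2(1+\theta^2/p)\le s^2(1+8\kappa^2/11)\le\kappa^2s^2.
\]

Take $\phi=\one_{\{-s\}}-\one_{\{s\}}$, so that $\bar\phi=\theta$. Let $\alpha_i=\Pr(\wt Y_i\notin\{-s,s,M\}\mid\cF_{i-1})$. On $\{R_i<M\}$ we have $\wt Y_i<M$, and so $0=\E[\wt Y_i\mid\cF_{i-1}]\le-s\psi_i+M\alpha_i$. As $\psi_i\le1$ always,
\[
\psi_i\le\one\{R_i\ge M\}+(\theta/p)\,\alpha_i.
\]
Let $H_i$ be the event that $\wt Y_1,\dots,\wt Y_i$ all lie in $\{-s,s,M\}$. Since $\mathcal G\subseteq H_n$ up to a null set,
\[
\E\Big[\one_{\mathcal G}\sum_i\alpha_i\Big]\le\sum_i\E[\one_{H_{i-1}}\alpha_i]=\Pr(H_n^c)\le\delta.
\]
Lemma~\ref{lem:test} now gives $n\theta(1-\delta)-2\sqrt{n\delta}\le\sum_i\Pr(R_i\ge M)+\theta\delta/p$. Using $\delta\le1/4$ and $\delta/(np)\le1/11$, we obtain
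\[
\frac1n\sum_i\Pr(R_i\ge M)\ge\frac\theta2-2\sqrt{\delta/n}=u.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lowerpre}
Consider Euclidean $\R^d$, let $\delta\in[0,1/4]$, and suppose that $p=d^{-1/2}+2\sqrt{\delta/n}\le p_0$. Assume that a preprocessor has the following two properties for every $(\gamma,\sigma,c)$-tailed sample distribution $g$ with $\E\norm g\le\sigma/2$:
\begin{enumerate}[label=(\roman*),nosep]
\item it uses at most $N$ samples in expectation;
\item its outputs in $n$ independent calls have a $\delta$-model with center $\E g$ and $\frac1n\sum_i\Pr(R_i\le R)\ge\frac12$.
\end{enumerate}
Then
\[
(N+1)(R+\sigma)\ge\tfrac14M(p)=\Omega\big(\sigma\log^{1/\gamma}\min\{d,n/\delta\}\big).
\]
\end{theorem}

The case $N=1$, $\delta=0$ matches Theorem~\ref{thm:dither} with $\tau=\sigma$. The case $R=L+\sigma/2$, $d\ge n/\delta$ matches Theorem~\ref{thm:resample}.

\begin{proof}
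Let $M=M(p)$ and $R'=R+\sigma$, and let $e_1,\dots,e_d$ be the standard basis. Let $g^{(k)}$ equal $Me_k$ with probability $p$ and $0$ otherwise. By the choice of $p_0$, each $g^{(k)}$ is $(\gamma,\sigma,c)$-tailed, and $\E\norm{g^{(k)}}=pM\le\sigma/2$. Define
\[
\phi_k(y)=\frac{|y_k|}{R'}\,\one\{\norm y_2\le R'\}\in[0,1].
\]
Let $Y^0$ be the output of the preprocessor when all its samples are zero, with $Y^0=0$ if it does not halt. Since $\sum_k\phi_k\le\sqrt d$, some $k$ has $\E\phi_k(Y^0)\le d^{-1/2}$. Fix this $k$ and take $\phi=\phi_k$.

Run the preprocessor on $g^{(k)}$ with the same coins. By Wald's identity it sees a nonzero sample with probability at most $pN$, and otherwise it outputs $Y^0$. Hence $\bar\phi\le d^{-1/2}+pN$.

In the model, on $\{R_i\le R\}$ the vector $\wt Y_i$ has norm at most $R'$ and conditional mean $pMe_k$. Therefore $\psi_i\ge(pM/R')\one\{R_i\le R\}$. By Lemma~\ref{lem:test},
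\[
\frac{pM}{R'}\Big(\frac12-\delta\Big)\le\frac1n\E\Big[\one_{\mathcal G}\sum_i\psi_i\Big]\le\bar\phi+2\sqrt{\delta/n}\le p(N+1).
\]
The claim follows since $\delta\le1/4$.
\end{proof}

\section{Averaging over the levels}\label{app:levels}

\begin{proof}[Proof of Corollary~\ref{cor:rms}]
Let $q=2/\gamma\ge1$. We first show, by a standard truncation argument, that with probability at least $1-\delta$,
\begin{equation}\label{eq:levels}
\sum_{i=1}^nJ_i^q\le C'_\gamma\big(n+\log^q(1/\delta)\big).
\end{equation}
Put $t=\lceil\log_2(2n/\delta)\rceil$, so that $\Pr(\max_iJ_i>t)\le\delta/2$. The variables $W_i=\frac12t^{1-q}J_i^q\one\{J_i\le t\}$ satisfy $0\le W_i\le J_i/2$. The constant $A=\E[J_1^qe^{J_1/2}]$ is finite because $e^{1/2}<2$. From $e^w\le1+we^w$ we get $\E e^{W_i}\le\exp(\frac12t^{1-q}A)$. By Markov's inequality, $\sum_iW_i\le\frac n2t^{1-q}A+\log(2/\delta)$ with probability at least $1-\delta/2$. When this holds and $\max_iJ_i\le t$,
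\[
\sum_iJ_i^q\le nA+2t^{q-1}\log(2/\delta)\le nA+2t^q.
\]
This implies \eqref{eq:levels}, since $t\le2+\log_2n+\log_2(1/\delta)$.

Now take the exact family of Theorem~\ref{thm:main}. Its bounds satisfy $B_j^2\le\sigma^2(6\log(2c\kappa)+2j)^q$. So for large enough $C_\gamma$, \eqref{eq:levels} implies $\frac1n\sum_iB_{J_i}^2\le\bar B(\kappa)^2$. Conditionally on any such sequence of levels, the leveled run fails with probability at most $\delta$, by hypothesis. It therefore fails with probability at most $2\delta$ overall, and its transcript has the same law as under $\cO$.

For $\cO+\sigma\zeta$, use the family of Theorem~\ref{thm:dither} with $\tau=\sigma$. Here $\log(2c\kappa_d)$ is at most a constant depending on $\gamma$ times $\log(2cd)$. This constant and the additive $\sigma$ in $B_j$ are absorbed by enlarging $C_\gamma$ in \eqref{eq:rms}.
\end{proof}

\end{document}
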